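\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\title{Energy-Telescoping Complexity Bounds for\\ Moreau--Yosida Unadjusted Langevin Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
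\newcommand{\ealg}{\varepsilon_{\mathrm{alg}}}
\newcommand{\ebias}{\varepsilon_{\mathrm{bias}}}
\newcommand{\Bref}{B_{\mathrm{ref}}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the active-trace theorem of Xin and Zhang for the Moreau--Yosida unadjusted Langevin algorithm (MYULA). The target is $\pi\propto e^{-f-g}$ on $\R^d$, with $mI\preceq\nabla^2f\preceq L_fI$, $\tr\nabla^2f\le\tau_f$, and $g$ convex and $G$-Lipschitz. For every smoothing parameter $\lambda>0$, every step size $h\le1/(2L_f)$, and every $N\ge1$, the law $\mu_N$ of the $N$th iterate and the smoothed target $\pi_\lambda$ satisfy
\[
 W_2^2(\mu_N,\pi_\lambda)+2h\KL(\mu_N\Vert\pi_\lambda)
 \le e^{-mhN/2}\,W_2^2(\mu_0,\pi_\lambda)+\frac{13(\tau_f+G^2)h}{m}.
\]
This implies their inequality, which has two further nonnegative terms measuring the curvature of the Moreau envelope $g_\lambda$. The simplification comes from never estimating the change of $\int g_\lambda\dd\mu_k$ in a single step. These changes telescope, and the Lipschitz property controls what remains. No second derivative of $g_\lambda$ enters the proof.
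\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Posterior distributions with sparsity or total-variation priors often have the form
\[
 \pi(\mathrm dx)\propto\exp\{-f(x)-g(x)\}\dd x,\qquad x\in\R^d,
\]
with $f$ smooth and $g$ convex but not differentiable. MYULA \cite{DMP} samples such a law approximately by running the unadjusted Langevin algorithm on $U_\lambda=f+g_\lambda$, where $g_\lambda$ is the Moreau envelope of $g$. The smoothed law $\pi_\lambda\propto e^{-U_\lambda}$ is close to $\pi$ when $\lambda$ is small. The Laplacian of $g_\lambda$ can then be as large as $d/\lambda$, so bounds based on global smoothness deteriorate.

Xin and Zhang \cite[Theorem~5.2]{XZ} showed that the leading error term needs only an average $\Bref$ of this Laplacian, the reference active trace. Let $\mu_k$ be the law of the $k$th iterate $X_k$, and put $D_k=W_2^2(\mu_k,\pi_\lambda)$ and $\Phi_k=D_k+2h\KL(\mu_k\Vert\pi_\lambda)$. For $h\le c/L_f$ they prove
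\begin{equation}\label{eq:XZ}
 \Phi_N\le e^{-mhN/2}\Phi_0+\frac Cm\Bigl\{(\tau_f+G^2+\Bref)h+M_\lambda^2h^2\Bigr\},
\end{equation}
where $M_\lambda$ is an almost-everywhere upper bound for the Laplacian. Their proof estimates, at each iteration, how much the Gaussian noise raises the mean of $g_\lambda$. It writes this increase as an integral of a weak Hessian by the It\^o--Krylov formula, compares the integral with a reference path in total variation, and feeds the discrepancy back into the recursion through Pinsker's inequality.

We show that this estimate can be omitted. Over a complete iteration, drift and noise together, the mean of $g_\lambda$ changes by $\E g_\lambda(X_{k+1})-\E g_\lambda(X_k)$, which is a telescoping difference. Leaving it as it stands gives
\[
 \Phi_{k+1}-b_{k+1}\le(1-mh)D_k-b_k+2(\tau_f+G^2)h^2,
 \qquad b_k=2h\int g_\lambda\dd(\mu_k-\pi_\lambda).
\]
Since $g_\lambda$ is $G$-Lipschitz, $|b_k|\le2hG\sqrt{D_k}$. What is left is a recursion between real numbers.

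This observation has two consequences.
\begin{enumerate}
 \item The whole of \cite[Theorem~5.2]{XZ} follows, including the relative-entropy term, the $\lambda$-free step-size range, and the constant in the bias bound; see Corollary~\ref{cor:XZ}. The proof needs no weak Hessian, stochastic calculus, reference path, or total-variation transfer.
 \item The terms $\Bref$ and $M_\lambda$ can be deleted from \eqref{eq:XZ}, and the initial relative entropy need not be finite; see Theorem~\ref{thm:main}. The $\widetilde O(\eps^{-2})$ complexity, obtained in \cite{XZ} by a separate geometric analysis of each penalty, therefore follows at once for every convex Lipschitz $g$.
\end{enumerate}

Section~\ref{sec:related} identifies the earlier ideas on which the argument draws. Sections~\ref{sec:prelim} and~\ref{sec:setup} collect the classical tools and the hypotheses. The theorem and its proof are in Section~\ref{sec:main}. Appendix~\ref{app:evi} proves the standard heat-flow inequality that both \cite{XZ} and this paper use. No result of \cite{XZ} is assumed.

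\section{Related Work}\label{sec:related}

\subsection{Complexity bounds for MYULA}

MYULA is due to Durmus, Moulines and Pereyra \cite{DMP}. Our setting and the functional $\Phi_k$ come from \cite{XZ}. So does the observation that, when $h\lesssim1/L_f$, the descent of $f$ absorbs the squared drift at a cost of order $G^2h^2$ \cite[Lemma~5.4]{XZ}. Our treatment of the smoothing bias is a minor variant of \cite[Proposition~5.9]{XZ}: we reverse the relative entropy so that Hoeffding's lemma applies directly.

Xin and Zhang later obtained the complexities $\widetilde O(\eps^{-4/3})$ \cite{XZ2}, using the Poisson corrector of Pedrotti and Whalley \cite{PW}, and $\widetilde O(\eps^{-1})$ \cite{XZ3}. Both results cover general convex Lipschitz $g$, and both have a better accuracy exponent than the bound proved here. They rest on longer second-order analyses of the Wasserstein bias of the invariant law, and they require at least $h(L_f+\lambda^{-1})\le c$. They therefore do not contain \eqref{eq:XZ}, which allows $h\gg\lambda$.

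\subsection{Convex-optimization analyses and subgradient schemes}

Combining a gradient-descent inequality with the evolution variational inequality (EVI) for the heat flow is the method of Durmus, Majewski and Miasojedow \cite{DMM}. The closest precedent for our argument is their analysis of subgradient Langevin dynamics, together with its extension to composite potentials by Habring, Holler and Pock \cite{HHP}. These works already avoid paying for the heat increment of a Lipschitz term. They do so by measuring the Wasserstein distance just after a separate subgradient substep; see \cite[Proposition~4.5]{HHP}. For a splitting scheme with $h\le m/(2L_f^2-m^2)$, this yields a squared error of order $(dL_f+G^2)h/m$ \cite[Section~4.2]{HHP}.

MYULA evaluates both gradients at the same point and has no such substep. We keep the distance at the iterate itself, and the scalar correction $b_k$ takes over the role of the shift.

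\subsection{Average smoothness}

For smooth potentials, Dalalyan and Karagulyan \cite{DK} bound the discretization error by a trace-type constant. Their Lemmas~1 and~2 reduce one Langevin step to the increment of the potential over the complete step. Our inequality \eqref{eq:step1} is arranged in the same way. They use a synchronous coupling, which gives no relative-entropy term, and then estimate the whole increment by smoothness. We estimate only the part that comes from $f$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $\cP_2(\R^d)$ for the probability laws with finite second moment, $W_2$ for the quadratic Wasserstein distance, and $\KL$ for relative entropy. A law $\mu$ with density $\rho$ has entropy $\Ent(\mu)=\int\rho\log\rho\dd x$. The letter $\xi$ denotes a standard Gaussian vector, and $\widetilde O$ hides logarithmic factors. In conditions on parameters, a quotient with zero denominator means $+\infty$.

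\subsection{Moreau--Yosida regularization}

Let $g:\R^d\to\R$ be convex and $G$-Lipschitz, and let $\lambda>0$. The Moreau envelope
\[
 g_\lambda(x):=\inf_{z\in\R^d}\Bigl\{g(x+z)+\frac{\norm z^2}{2\lambda}\Bigr\}
\]
is convex and continuously differentiable \cite[Chapter~12]{BC}. We need only two more facts:
\begin{equation}\label{eq:moreau}
 0\le g-g_\lambda\le\frac{G^2\lambda}{2},
 \qquad\text{and}\qquad
 g_\lambda\text{ is $G$-Lipschitz}.
\end{equation}
The first follows from the choice $z=0$ and from $-G\norm z+\norm z^2/(2\lambda)\ge-G^2\lambda/2$. The second holds because $g_\lambda$ is an infimum of $G$-Lipschitz functions of $x$.

\subsection{Three classical inequalities}

\begin{lemma}[Entropy EVI for the heat flow]\label{lem:evi}
Let $X,Y$ be square-integrable random vectors, with $\xi$ independent of $(X,Y)$. Suppose that the law $\sigma$ of $Y$ has finite entropy. For $h>0$, the law $\nu$ of $X+\sqrt{2h}\,\xi$ has finite entropy, and
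\[
 W_2^2(\nu,\sigma)+2h\{\Ent(\nu)-\Ent(\sigma)\}\le\E\norm{X-Y}^2.
\]
\end{lemma}

This is \cite[Lemma~5]{DMM}, which \cite{XZ} also quotes. A proof is included in Appendix~\ref{app:evi}.

The other two inequalities serve only for the smoothing bias. \emph{Hoeffding's lemma} \cite{Hoeffding} says that a random variable $S$ with values in $[0,a]$ satisfies $\log\E e^{S-\E S}\le a^2/8$. \emph{Talagrand's inequality} \cite{OV,BL} says that if $\sigma\propto e^{-V}$ with $V$ an $m$-strongly convex function on $\R^d$, then $mW_2^2(\mu,\sigma)\le2\KL(\mu\Vert\sigma)$ for all $\mu\in\cP_2(\R^d)$.

\section{Problem Setup and Standing Assumptions}\label{sec:setup}

The hypotheses on the potential are the same as in \cite{XZ}.

\begin{assumption}[Smooth part]\label{ass:f}
$f\in C^2(\R^d)$ and $mI\preceq\nabla^2f\preceq L_fI$ everywhere, with $0<m\le L_f<\infty$. We put $\tau_f:=\sup_x\tr\nabla^2f(x)$.
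\end{assumption}

\begin{assumption}[Nonsmooth part]\label{ass:g}
$g:\R^d\to\R$ is convex and $G$-Lipschitz.
\end{assumption}

Let $U_\lambda:=f+g_\lambda$, which is $m$-strongly convex, and let $\pi\propto e^{-f-g}$ and $\pi_\lambda\propto e^{-U_\lambda}$. Starting from any $X_0\sim\mu_0\in\cP_2(\R^d)$, MYULA iterates
\[
 X_{k+1}=X_k-h\nabla U_\lambda(X_k)+\sqrt{2h}\,\xi_{k+1},
\]
where the $\xi_k$ are standard Gaussian vectors independent of each other and of $X_0$. With $\mu_k$ the law of $X_k$, set
\[
 D_k:=W_2^2(\mu_k,\pi_\lambda),\qquad
 K_k:=\KL(\mu_k\Vert\pi_\lambda),\qquad
 \Phi_k:=D_k+2hK_k,\qquad
 A:=\tau_f+G^2.
\]
The gradient of $U_\lambda$ grows at most linearly. Hence every $\mu_k$ lies in $\cP_2(\R^d)$, the expectations in Section~\ref{sec:main} are finite, and so is $\Ent(\pi_\lambda)$.

\section{Main Result: Energy Telescoping and Total Error}\label{sec:main}

\begin{theorem}[Guarantee uniform in $\lambda$]\label{thm:main}
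Let Assumptions~\ref{ass:f} and~\ref{ass:g} hold, and let $\lambda>0$ and $0<h\le1/(2L_f)$.
\begin{enumerate}
\item[(i)] For every $N\ge1$,
\begin{equation}\label{eq:main}
 \Phi_N\le e^{-mhN/2}D_0+\frac{13(\tau_f+G^2)h}{m}.
\end{equation}
\item[(ii)] Let $\ealg>0$. Then $\sqrt m\,W_2(\mu_N,\pi_\lambda)\le\ealg$ provided that
\begin{equation}\label{eq:choice}
 h\le\frac{\ealg^2}{26(\tau_f+G^2)},\qquad
 N\ge\frac4{mh}\log\Bigl(1+\frac{mD_0}{\ealg^2}\Bigr).
\end{equation}
\item[(iii)] The smoothing bias satisfies $\sqrt m\,W_2(\pi_\lambda,\pi)\le G^2\lambda/4$. If \eqref{eq:choice} holds and $\lambda\le4\ebias/G^2$, then
\[
 \sqrt m\,W_2(\mu_N,\pi)\le\ealg+\ebias.
\]
\end{enumerate}
In particular, for any $\lambda\le2\eps/G^2$, a suitable step size achieves $\sqrt m\,W_2(\mu_N,\pi)\le\eps$ with
\begin{equation}\label{eq:complexity}
 N=\widetilde O\Bigl(\frac1m\Bigl[L_f+\frac{\tau_f+G^2}{\eps^2}\Bigr]\Bigr).
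\end{equation}
\end{theorem}

To state the theorem of Xin and Zhang, let $a_\lambda$ be the trace of the almost-everywhere Hessian of $g_\lambda$, let $M_\lambda$ be a constant with $0\le a_\lambda\le M_\lambda$ a.e., and let
\[
 \Bref:=\frac1h\int_0^h\E\,a_\lambda\bigl(Y-h\nabla U_\lambda(Y)+\sqrt{2t}\,\xi\bigr)\dd t,
\]
with $Y\sim\pi_\lambda$ independent of $\xi$. We use nothing about $\Bref$ and $M_\lambda$ except that they are nonnegative.

\begin{corollary}[{Active-trace guarantee, \cite[Theorem~5.2]{XZ}}]\label{cor:XZ}
Let Assumptions~\ref{ass:f} and~\ref{ass:g} hold, and take $c=1/26$ and $C=13$. Then \eqref{eq:XZ} holds for all $\lambda>0$, $0<h\le c/L_f$, and $N\ge0$. Parts (ii) and (iii) of Theorem~\ref{thm:main} remain true when \eqref{eq:choice} is replaced by
\begin{equation}\label{eq:XZchoice}
 h\le c\min\Bigl\{\frac1{L_f},\ \frac{\ealg^2}{\tau_f+G^2+\Bref},\ \frac{\ealg}{M_\lambda}\Bigr\},
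 \qquad
 N\ge\frac C{mh}\log\Bigl(1+\frac{m\Phi_0}{\ealg^2}\Bigr).
\end{equation}
For $\lambda\le2\eps/G^2$, the accuracy $\sqrt m\,W_2(\mu_N,\pi)\le\eps$ is reached with
\[
 N=\widetilde O\Bigl(\frac1m\Bigl[L_f+\frac{\tau_f+G^2+\Bref}{\eps^2}+\frac{M_\lambda}{\eps}\Bigr]\Bigr).
\]
\end{corollary}

Both statements are deduced in Section~\ref{subsec:proof} from the next three propositions, in which the hypotheses of Theorem~\ref{thm:main} are in force.

\subsection{A KL--EVI Recursion with a Telescoping Term}

\begin{proposition}[One-step inequality]\label{prop:step}
Let $b_k:=2h\int g_\lambda\dd(\mu_k-\pi_\lambda)$. For every $k\ge0$,
\begin{equation}\label{eq:rec}
 \Phi_{k+1}-b_{k+1}\le(1-mh)D_k-b_k+2Ah^2.
\end{equation}
\end{proposition}

\begin{proof}
Couple $Y\sim\pi_\lambda$ optimally with $X_k$, the pair being independent of $\xi_{k+1}$, and write $v:=\nabla U_\lambda(X_k)$. Lemma~\ref{lem:evi} with $X=X_k-hv$, followed by strong convexity of $U_\lambda$, gives
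\begin{align*}
 D_{k+1}+2h\{\Ent(\mu_{k+1})-\Ent(\pi_\lambda)\}
 &\le D_k-2h\,\E\ip{v}{X_k-Y}+h^2\E\norm v^2\\
 &\le(1-mh)D_k-2h\,\E[U_\lambda(X_k)-U_\lambda(Y)]+h^2\E\norm v^2.
\end{align*}
Since $K_{k+1}=\Ent(\mu_{k+1})-\Ent(\pi_\lambda)+\E[U_\lambda(X_{k+1})-U_\lambda(Y)]$, this is the same as
\begin{equation}\label{eq:step1}
 \Phi_{k+1}\le(1-mh)D_k+2h\,\E[U_\lambda(X_{k+1})-U_\lambda(X_k)]+h^2\E\norm v^2.
\end{equation}
The contribution of $g_\lambda$ to the middle term is exactly $b_{k+1}-b_k$, so only $f$ has to be estimated.

Gaussian integration by parts gives $\frac{\mathrm d}{\mathrm dt}\E f(x+t\xi)=t\,\E\tr\nabla^2f(x+t\xi)\le t\tau_f$ for $t\ge0$. Thus $\E f(x+\sqrt{2h}\,\xi)\le f(x)+h\tau_f$ for every $x$. Also, since $\norm{\nabla g_\lambda}\le G$,
\[
 \ip{\nabla f(X_k)}{v}\ge\norm v^2-G\norm v\ge\tfrac34\norm v^2-G^2.
\]
These two bounds, with $\nabla^2f\preceq L_fI$ and $hL_f\le1/2$, yield
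\[
 \E[f(X_{k+1})-f(X_k)]
 \le h\tau_f-h\,\E\ip{\nabla f(X_k)}{v}+\frac{L_fh^2}{2}\E\norm v^2
 \le Ah-\frac h2\E\norm v^2.
\]
Inserting this in \eqref{eq:step1} cancels $h^2\E\norm v^2$ and leaves \eqref{eq:rec}.
\end{proof}

\subsection{Closing the Recursion}

\begin{proposition}[Global bound]\label{prop:close}
For every $N\ge1$, we have $\Phi_N\le(1-mh/2)^ND_0+13Ah/m$.
\end{proposition}

\begin{proof}
Put $u:=mh\le1/2$ and $\beta:=4G^2h/m$. Because $g_\lambda$ is $G$-Lipschitz,
\begin{equation}\label{eq:b}
 |b_k|\le2hG\sqrt{D_k}\le\frac u4D_k+\beta.
\end{equation}
Hence $\Psi_k:=(1-u)D_k-b_k-\beta$ satisfies $\Psi_k\le(1-3u/4)D_k\le D_k$, and \eqref{eq:rec} reads
\begin{equation}\label{eq:Psi}
 \Phi_{k+1}-b_{k+1}-\beta\le\Psi_k+2Ah^2.
\end{equation}
As $\Phi_{k+1}\ge D_{k+1}$, the left side is at least $\Psi_{k+1}+uD_{k+1}\ge(1+u)\Psi_{k+1}$. By induction, whatever the signs of the $\Psi_k$,
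\[
 \Psi_k\le(1+u)^{-k}\Psi_0+\frac{2Ah}{m}.
\]
By \eqref{eq:b}, the left side of \eqref{eq:Psi} is also at least $(1-u/4)\Phi_{k+1}-2\beta$. Taking $k=N-1$ gives
\[
 \Bigl(1-\frac u4\Bigr)\Phi_N
 \le\frac{1-3u/4}{(1+u)^{N-1}}\,D_0+\frac{2Ah}{m}+2Ah^2+2\beta.
\]
The last three terms add up to at most $11Ah/m$. Now divide by $1-u/4\ge7/8$, and note that both $(1-3u/4)/(1-u/4)$ and $1/(1+u)$ are at most $1-u/2$.
\end{proof}

\subsection{Moreau Approximation Bias}

\begin{proposition}[Smoothing bias]\label{prop:bias}
We have $\sqrt m\,W_2(\pi_\lambda,\pi)\le G^2\lambda/4$.
\end{proposition}

\begin{proof}
By \eqref{eq:moreau}, $\delta:=g-g_\lambda$ takes values in $[0,G^2\lambda/2]$. Moreover $\mathrm d\pi_\lambda/\mathrm d\pi=e^\delta/\E_\pi e^\delta$. Talagrand's inequality for $\pi_\lambda$ and Hoeffding's lemma give
\[
 mW_2^2(\pi,\pi_\lambda)\le2\KL(\pi\Vert\pi_\lambda)
 =2\log\E_\pi e^{\delta-\E_\pi\delta}\le\frac{G^4\lambda^2}{16}.\qedhere
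\]
\end{proof}

\subsection{Proof of the main theorem}\label{subsec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Proposition~\ref{prop:close} and $1-mh/2\le e^{-mh/2}$. For (ii), let $r:=mD_0/\ealg^2$. If $N=0$, then \eqref{eq:choice} forces $D_0=0$. Otherwise \eqref{eq:main} and \eqref{eq:choice} give
\[
 mD_N\le\frac{r}{(1+r)^2}\,\ealg^2+\frac{\ealg^2}{2}\le\ealg^2.
\]
Part (iii) is Proposition~\ref{prop:bias} and the triangle inequality. For \eqref{eq:complexity}, take $\ealg=\ebias=\eps/2$ and $h=\min\{1/(2L_f),\,\eps^2/(104A)\}$. The logarithm in \eqref{eq:choice} is then bounded independently of $\lambda$, because $\sqrt{mD_0}\le\sqrt m\,W_2(\mu_0,\pi)+\eps/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:XZ}]
Inequality \eqref{eq:XZ} is trivial for $N=0$. Since $D_0\le\Phi_0$ and $\Bref,M_\lambda\ge0$, it follows from \eqref{eq:main} for $N\ge1$. For the same reasons, \eqref{eq:XZchoice} implies both $h\le1/(2L_f)$ and \eqref{eq:choice}, and the stated iteration count is at least the one in \eqref{eq:complexity}.
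\end{proof}

\begin{remark}[Structured penalties]
For the weighted lasso, the group lasso, and one-dimensional total variation, the coefficient of $1/(m\eps^2)$ in \cite[Section~7]{XZ} is of order $\tau_f+A_g+dG^2$, where $A_g$ is a penalty-specific bound on $\Bref$. Estimate \eqref{eq:complexity} replaces it by $\tau_f+G^2$, with nothing to check beyond the Lipschitz constant.
\end{remark}

\begin{remark}[No smoothing]
Propositions~\ref{prop:step} and~\ref{prop:close} use only that $g_\lambda$ is convex and $G$-Lipschitz and that $\nabla g_\lambda(x)$ is a subgradient at $x$. So \eqref{eq:main} also holds, with $\pi$ in place of $\pi_\lambda$, when the algorithm uses a Borel selection of $\partial g$ instead of $\nabla g_\lambda$.
\end{remark}

\section{Conclusion}

In the Wasserstein--EVI analysis of MYULA, the mean of the Moreau envelope enters through a telescoping difference. Keeping that difference intact reduces the active-trace theorem to a descent estimate for $f$ and a scalar recursion, and it removes both Moreau-curvature terms from the bound. The sharper accuracy exponents of \cite{XZ2,XZ3}, whose proofs do use second-order information about $g_\lambda$, are not recovered by this argument.

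\appendix

\section{Proof of the Entropy EVI for the Heat Flow}\label{app:evi}

The argument is the Eulerian one of Otto and Westdickenberg \cite{OW} and Daneri and Savar\'e \cite{DS}, specialized to Gaussian mixtures. It uses the standard fact that kinetic energy dominates transport cost \cite[Theorem~8.3.1]{AGS}: if a weakly continuous curve $(\rho_s)_{0\le s\le1}$ in $\cP_2(\R^d)$ solves $\partial_s\rho_s+\Div(\rho_sw_s)=0$ for a Borel field $w$, then
\begin{equation}\label{eq:BB}
 W_2^2(\rho_0,\rho_1)\le\int_0^1\!\!\int\norm{w_s}^2\rho_s\dd z\dd s
\end{equation}
whenever the right side is finite.

\begin{proof}[Proof of Lemma~\ref{lem:evi}]
Fix $\eta\in(0,h)$ and put $a:=h-\eta$ and $t_s:=\eta+as$. Let $\rho_s$ be the density of
\[
 Z_s:=Y+s(X-Y)+\sqrt{2t_s}\,\xi,\qquad0\le s\le1,
\]
so that $Z_1\sim\nu$. Explicitly, $\rho_s(z)=\E\,p_{t_s}(z-Y-s(X-Y))$, where $p_t$ is the $N(0,2tI)$ density. Since $t_s\ge\eta$, the function $(s,z)\mapsto\rho_s(z)$ is positive and bounded, and we may differentiate under the expectation. This gives $\partial_s\rho_s+\Div(\rho_sw_s)=0$ with $w_s:=v_s-a\nabla\log\rho_s$, where
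\[
 v_s(z):=\E[X-Y\mid Z_s=z],\qquad
 \nabla\log\rho_s(z)=-\frac{\E[\xi\mid Z_s=z]}{\sqrt{2t_s}}.
\]
By Jensen's inequality, $\int\norm{v_s}^2\rho_s\le\E\norm{X-Y}^2$ and $\int\norm{\nabla\log\rho_s}^2\rho_s\le d/(2\eta)$. In particular $\sup_s\int\norm{w_s}^2\rho_s<\infty$.

Treating the cases $\rho_s(z)\ge e^{-\norm z}$ and $\rho_s(z)<e^{-\norm z}$ separately, we find
\[
 \rho_s\log^2\rho_s\le C_{\eta,d}\bigl\{(1+\norm z^2)\rho_s+e^{-\norm z/2}\bigr\}.
\]
Hence $\sup_s\int\rho_s\log^2\rho_s<\infty$, and each $\Ent(\rho_s)$ is finite. Multiply the continuity equation by $(1+\log\rho_s(z))\chi(z/R)$, where $\chi\in C_c^\infty(\R^d)$ equals $1$ near the origin, and integrate by parts. The term containing $\nabla\chi$ is $O(1/R)$ by Cauchy--Schwarz. Letting $R\to\infty$ gives
\begin{equation}\label{eq:ent}
 \Ent(\rho_1)-\Ent(\rho_0)=\int_0^1\!\!\int\ip{w_s}{\nabla\log\rho_s}\rho_s\dd z\dd s.
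\end{equation}

Now $\norm{w_s}^2+2a\ip{w_s}{\nabla\log\rho_s}\le\norm{w_s+a\nabla\log\rho_s}^2=\norm{v_s}^2$. Adding $2a$ times \eqref{eq:ent} to \eqref{eq:BB} therefore yields
\[
 W_2^2(\rho_0,\nu)+2a\{\Ent(\nu)-\Ent(\rho_0)\}\le\E\norm{X-Y}^2.
\]
Finally, $\rho_0=\sigma*p_\eta$. Thus $\Ent(\rho_0)\le\Ent(\sigma)$ by convexity of $r\log r$, and $W_2^2(\rho_0,\sigma)\le2\eta d$. The lemma follows on letting $\eta\downarrow0$.
\end{proof}

\end{document}
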